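\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Order of Network Connectivity Determines\\ the Condition Number of Subset Equalizing}
\author{Claude}
\date{Autonomous unpublished manuscript}
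\maketitle

\begin{abstract}
This paper asks how the speed of {\em Subset Equalizing} (SE), the algorithm of Lu and Tang for solving positive definite linear equations over networks with membership dynamics, depends on the eigenvalues of the agents' matrices. The known bound involves the smallest eigenvalue. We show that the relevant eigenvalue is selected by the network. To this end, we define an {\em order of connectivity}, which uses partitions of the members into many classes where ordinary connectivity uses two. Suppose that the network is uniformly connected, that the weights of SE stay uniformly positive definite, and that every local matrix has eigenvalues $\mu_1\le\dots\le\mu_n$. We prove that the time SE needs to halve its Lyapunov-like function, in the worst case over the data and the starting time, is $\Theta(\mu_n/\mu_p)$. Here $p$ is the smaller of $n$ and the order of connectivity, and the constants depend only on the network. The upper bound extends to matrices with different spectra. It rests on a partition lemma for positive semidefinite matrices whose loss is independent of $n$ and, for fixed $p$, polynomial in the number of agents. Finally, we show that under the same hypotheses a membership change at every step makes the order infinite, and that for $n=2$ it is coNP-complete to decide whether the halving time of a cyclic schedule is bounded independently of $\mu_2/\mu_1$.
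\end{abstract}

\section{Introduction}\label{sec:intr}

\IEEEPARstart{M}{any} estimation problems in multi-agent systems reduce to finding the vector $z\in\R^n$ that satisfies
\begin{align}
\Bigl(\sum_{j\in\cF}P_j\Bigr)z=\sum_{j\in\cF}q_j,\label{eq:prob}
\end{align}
where the symmetric positive definite matrix $P_j$ and the vector $q_j$ are known only to agent $j$. Lu and Tang \cite{LuTang} proposed {\em Subset Equalizing} (SE) for solving \eqref{eq:prob} while agents join and leave. In SE, the agents that meet replace their estimates with a matrix-weighted mean. Its special cases for fixed graphs are {\em Pairwise Equalizing} (PE) and {\em Groupwise Equalizing} (GE). The rate bound in \cite{LuTang} deteriorates when any one $P_j$ has a small eigenvalue, as happens when a sensor measures some direction poorly. Since SE inverts the sum of the matrices in each group, one may hope that group members make up for one another's weak directions. We ask for which networks this is guaranteed, and for how many weak directions.

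Earlier work does not appear to address this question. The rate of gossip is well understood for average consensus \cite{Boyd06,Nedic09}, where there is only one direction. For vector problems, the rates of the dual-type methods in \cite{LuJ12b,Necoara17,Scaman17} are expressed through local strong convexity constants, which here are the smallest eigenvalues of the $P_j$'s. Averaging the $P_j$'s entry by entry \cite{XiaoL05} avoids this dependence, but sends order $n^2$ numbers per message, whereas PE and GE send $n$ after initialization. Work on open networks (e.g., \cite{Hendrickx17,Deplano25,Hu26}) concentrates on the effect of arrivals and departures. Closest in spirit are centralized methods that remove the largest \cite{Rodomanov20} or the smallest \cite{Kovalev18} eigenvalues of one Hessian from the rate. They do so by choosing blocks or search directions according to that Hessian. In SE, the groups are imposed from outside and do not depend on the data.

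In this paper, we answer the question by a combinatorial invariant of the network. After recalling SE in Section~\ref{sec:model}, we introduce in Section~\ref{sec:conn} the {\em order of connectivity} $p^*$. Roughly speaking, the order is at least $p$ if, however the members are split into $p+1$ classes, some interaction soon brings together weight from all the classes. For $p=1$, this is the uniform connectivity of \cite{LuTang}. For fixed groups of size $p+1$, it is the known notion of a {\em tight} hypergraph \cite{Arocha92}, which also underlies the Cheeger constant of Parzanchevski, Rosenthal, and Tessler \cite{PRT16}.

We then prove, in Section~\ref{sec:rate}, that connectivity of order $p\le n$ allows the smallest eigenvalue in the rate to be replaced by the $p$th smallest, and that no further eigenvalue can be removed unless the order is higher. More precisely, under the hypotheses of the exponential convergence theorem of \cite{LuTang}, local matrices with eigenvalues $\mu_1\le\dots\le\mu_n$ give a worst-case halving time of order $\mu_n/\mu_{\min\{p^*,n\}}$. For example, cyclic GE has halving time $\Theta(\mu_n/\mu_2)$ on a ring of five nodes and $\Theta(\mu_n/\mu_1)$ on a ring of six ($n\ge2$). We also obtain consequences for networks with constant turnover and for the complexity of predicting the rate.

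The main step is a partition lemma for positive semidefinite matrices. Its exact, rank-one prototype is classical: if vectors are colored by the first member of a flag of subspaces that contains them, then vectors of different colors are independent (see \cite{Lovasz80}, and \cite{Berczi21} for such reductions of matroids). That coloring gives no control of conditioning. To our knowledge, the quantitative version proved here is new. Section~\ref{sec:conc} concludes the paper, and the Appendix contains the proofs. We write $\N$ and $\PP$ for the nonnegative and the positive integers, $\lambda_1(P)\le\lambda_2(P)\le\cdots$ for the eigenvalues of a symmetric matrix $P$, and $\|x\|_P^2$ for $x^TPx$. The classes of a partition are nonempty, and a {\em transversal} is a set with exactly one element from each class.

\section{Network Modeling and Problem Formulation}\label{sec:model}

We use the model of \cite{LuTang}. There are $M\ge2$ agents, of which a nonempty set $\cM(0)=\cF$ are initially {\em members}. At each time $k\in\PP$, a set $\cJ(k)$ of non-members joins and interacts with two disjoint sets of members: a nonempty set $\cI(k)$ that stays and a set $\cL(k)$ that then leaves. Thus, $\cM(k)=(\cM(k-1)\cup\cJ(k))-\cL(k)$. We say that a {\em membership change} occurs at time $k$ if $\cJ(k)\cup\cL(k)\ne\emptyset$. The symbol $\cA$ denotes the whole sequence of actions, together with $M$ and $\cF$.

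\begin{algorithm}[Subset Equalizing \cite{LuTang}]
Each $j\in\cF$ sets $z_j(0)=P_j^{-1}q_j$ and $Q_j(0)=P_j$. At time $k\in\PP$, each $i\in\cJ(k)\cup\cI(k)$ sets
\begin{align*}
z_i(k)=\Bigl(\sum_{j\in\cI(k)\cup\cL(k)}Q_j(k-1)\Bigr)^{-1}\sum_{j\in\cI(k)\cup\cL(k)}Q_j(k-1)z_j(k-1)
\end{align*}
and, if a membership change occurs, also sets
\begin{align*}
Q_i(k)=\frac{1}{|\cJ(k)\cup\cI(k)|}\sum_{j\in\cI(k)\cup\cL(k)}Q_j(k-1).
\end{align*}
All other variables of the members in $\cM(k)$ are unchanged.\hfill$\blacksquare$
\end{algorithm}

In PE and GE there are no membership changes, and the group $\cI(k)$ is an edge or a closed neighborhood of a connected graph, respectively. In general, SE preserves the identities
\begin{align}
\sum_{i\in\cM(k)}Q_i(k)=\sum_{j\in\cF}P_j,\qquad\sum_{i\in\cM(k)}Q_i(k)(z_i(k)-z)=0,\label{eq:inv}
\end{align}
and the Lyapunov-like function $V(k)=\sum_{i\in\cM(k)}\|z_i(k)-z\|_{Q_i(k)}^2$ is non-increasing \cite[Lemma~1]{LuTang}.

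Connectivity is defined in \cite{LuTang} as follows. Put each member of $\cM(k)$ in its own block. At each time $\ell>k$, merge the blocks that meet $\cI(\ell)\cup\cL(\ell)$, add $\cJ(\ell)$ to the merged block, and delete $\cL(\ell)$. Let $h(k)$ be the number of steps until one block remains. The network is {\em uniformly connected} if $h^*=\sup_kh(k)<\infty$. The weights are {\em uniformly positive definite} if $Q_i(k)\succ\alpha I$ for some $\alpha>0$ and all $k\in\N$, $i\in\cM(k)$. Under these two hypotheses, \cite[Theorem~3]{LuTang} shows that $V$ shrinks by the factor $\gamma^*/(\gamma^*+1)$ every $h^*$ steps, where
\begin{align}
\gamma^*=M\min\{M^{h^*+1},M!\}(4\beta/\alpha)^{\min\{h^*,M-1\}},\qquad\beta=\lambda_n\Bigl(\sum_{j\in\cF}P_j\Bigr).\label{eq:old}
\end{align}

To isolate the role of the eigenvalues, fix $\mu=(\mu_1,\dots,\mu_n)$ with $0<\mu_1\le\dots\le\mu_n$. We say that the data have {\em spectrum $\mu$} if every $P_j$ has these eigenvalues, the eigenvectors and the $q_j$'s being arbitrary. We say that SE is {\em started at time $k$} if it is initialized at that time with $\cM(k)$ in the role of $\cF$.

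\begin{definition}
The {\em halving time} $T(\mu)$ is the least $t\in\PP$ such that $V(k+t)\le V(k)/2$ for every $k\in\N$ and every run of SE started at time $k$ from data with spectrum $\mu$.
\end{definition}

Our objective is to determine $T(\mu)$ up to factors that depend only on $\cA$.

\section{Network Connectivity of Higher Order}\label{sec:conn}

In this section, we follow the weights through the network and use them to define connectivity. For $k\le\ell$, $j\in\cM(k)$, and $i\in\cM(\ell)$, define the {\em share} $c_{ij}(k,\ell)$ as follows. Let $c_{ij}(k,k)$ be $1$ if $i=j$ and $0$ otherwise, and update these numbers by the rule that SE applies to the $Q_i$'s. The shares depend only on $\cA$, and
\begin{align}
Q_i(\ell)=\sum_{j\in\cM(k)}c_{ij}(k,\ell)Q_j(k),\qquad\sum_{i\in\cM(\ell)}c_{ij}(k,\ell)=1.\label{eq:share}
\end{align}
Every member holds some positive share, and every positive share is at least $M^{-(\ell-k)}$. For $\ell>k$ and $X\subset\cM(k)$, let
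\begin{align*}
s_j(k,\ell)=\sum_{i\in\cI(\ell)\cup\cL(\ell)}c_{ij}(k,\ell-1),\qquad s_X(k,\ell)=\sum_{j\in X}s_j(k,\ell).
\end{align*}
Thus, $s_j(k,\ell)$ is the fraction of the weight of $j$ that is present at interaction $\ell$. Without membership changes, it is the indicator of $j\in\cI(\ell)$. We say that interaction $\ell$ {\em crosses} a partition $\cX$ of $\cM(k)$ if $s_X(k,\ell)>0$ for every class $X\in\cX$. For $p,t\in\PP$, let
\begin{align*}
\chi_p(k,t)=\min_{\cX}\sum_{\ell=k+1}^{k+t}\min_{X\in\cX}s_X(k,\ell),\qquad h_p(k)=\inf\{t\in\PP:\chi_p(k,t)>0\},\qquad h_p^*=\sup_{k\in\N}h_p(k),
\end{align*}
where $\cX$ ranges over the partitions of $\cM(k)$ into at most $p+1$ classes. In words, $h_p(k)$ is the time needed to cross all these partitions. It is non-decreasing in $p$, and $\chi_p$ and $h_p$ no longer depend on $p$ once $p\ge M-1$.

\begin{definition}
The {\em order of connectivity} of a uniformly connected network is $p^*=\sup\{p\in\PP:h_p^*<\infty\}$.
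\end{definition}

By Proposition~\ref{pro:basic} below, $p^*\ge1$. Hence, either $1\le p^*\le M-2$ or $p^*=\infty$. In the next three examples there are no membership changes, and the stated groups are repeated cyclically.

\begin{example}\label{exa:hub}
Let $|\cF|\ge p+2$, and take all groups that consist of agent $1$ and $p$ other members. Each partition into at most $p+1$ classes is crossed, and no partition into $p+2$ classes is. Thus, $p^*=p$, and every finite order occurs.\hfill$\square$
\end{example}

\begin{example}
PE on three or more nodes has order $1$, since a pair cannot meet three classes. GE on a graph of diameter at least $3$ also has order $1$: if nodes $i$ and $j$ lie in no common closed neighborhood, then the partition into $\{i\}$, $\{j\}$, and the rest is never crossed. This includes the ring of six nodes.\hfill$\square$
\end{example}

\begin{example}\label{exa:ring}
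GE on the ring $0,1,2,3,4$ has order $2$, although only five of the ten triples ever meet. Indeed, a partition into three classes has a singleton class, say $\{0\}$. The groups containing node $0$ add to it the pairs $\{3,4\}$, $\{4,1\}$, and $\{1,2\}$. These pairs form a path through the other four nodes, so one of them meets both remaining classes. The five groups form the M\"obius strip used in \cite[Section~4.2]{PRT16}.\hfill$\square$
\end{example}

To express uniform positive definiteness through the shares, let
\begin{align*}
\omega=\inf_{k\le\ell}\ \min_{i\in\cM(\ell)}\ \max_{j\in\cM(k)}c_{ij}(k,\ell).
\end{align*}
This number depends only on $\cA$, and it equals $1$ if there are no membership changes. The following proposition connects our definitions with those of \cite{LuTang}:

\begin{proposition}\label{pro:basic}
For every $\cA$: (a) $h_1(k)=\max\{h(k),1\}$; (b) the weights are uniformly positive definite if and only if $\omega>0$; and (c) $k+h_p(k)$ is non-decreasing in $k$ for each $p$.
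\end{proposition}

\section{Convergence Rate}\label{sec:rate}

In this section, we bound the progress of SE from both sides. The first lemma reduces the progress over a time window to least-squares problems posed at the start of the window:

\begin{lemma}\label{lem:proj}
For $\ell>k$, let $F(k,\ell)=\min_{x\in\R^n}\sum_{j\in\cM(k)}s_j(k,\ell)\|x-z_j(k)\|_{Q_j(k)}^2$. Then, for all $k\in\N$ and $t\in\PP$,
\begin{align*}
\frac1{t^2}\sum_{\ell=k+1}^{k+t}F(k,\ell)\le V(k)-V(k+t)\le4\sum_{\ell=k+1}^{k+t}F(k,\ell).
\end{align*}
\end{lemma}

The second lemma is the main tool. It says that matrices with at most $p$ weak directions each can be sorted into at most $p+1$ classes, so that {\em any} choice of representatives is strong in every direction:

\begin{lemma}\label{lem:part}
Let $p\in\PP$, $d=p+1$, $m\ge d$, and $\tau>0$. Let $G_1,\dots,G_N$ be positive semidefinite $m\times m$ matrices with $\sum_iG_i=I$ and $\lambda_d(G_i)\ge\tau$ for all $i$. Then, $\{1,\dots,N\}$ has a partition into at most $d$ classes such that every transversal $S$ satisfies
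\begin{align*}
\sum_{i\in S}G_i\succeq\tau N^{-18d^3\ln(6d)}I.
\end{align*}
\end{lemma}

Note that the bound involves neither $m$ nor the $p$ smallest eigenvalues of the $G_i$'s. In what follows, let
\begin{align*}
\Gamma_p=M^{19d^3\ln(6d)},\qquad\text{where }d=\min\{p+1,M\}.
\end{align*}
The two lemmas yield estimates that hold for every $\cA$:

\begin{theorem}\label{thm:window}
Let $1\le p\le n$, $k\in\N$, and $t\in\PP$.

(a) For all data,
\begin{align*}
V(k)-V(k+t)\ge\frac{\chi_p(k,t)}{t^2\Gamma_p}\cdot\frac{\min_{j\in\cM(k)}\lambda_p(Q_j(k))}{\beta}\,V(k).
\end{align*}

(b) If $|\cM(k)|\ge2$, then for every $\mu$ there are data with spectrum $\mu$ for which SE, started at time $k$, has $V(k)>0$ and
\begin{align*}
V(k)-V(k+t)\le4\Bigl((p+1)\chi_p(k,t)+(p-1)Mt\,\frac{\mu_{p-1}}{\mu_n}\Bigr)V(k),
\end{align*}
where $\mu_0=0$.
\end{theorem}

Theorem~\ref{thm:window} is a two-sided inequality of Cheeger type. Consider runs started at time $k$, with $|\cM(k)|\ge2$, over all spectra with $\mu_p=\mu_n$. The infimum of the relative decrease of $V$ in $t$ steps then lies between $\chi_p(k,t)/(t^2M\Gamma_p)$ and $4(p+1)\chi_p(k,t)$. By contrast, the spectral gap of the simplicial Laplacian can vanish when every partition is crossed, as it does for the groups of Example~\ref{exa:ring} \cite{PRT16}.

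We next iterate part~(a). When $h_p^*<\infty$, let $\chi_p^*=\inf_k\chi_p(k,h_p^*)$. Then $\chi_p^*\ge M^{-h_p^*}$ in general, and $\chi_p^*\ge1$ if there are no membership changes. Also, let $\alpha_r=\min_j\lambda_r(P_j)$, where the $P_j$'s may now have different spectra.

\begin{theorem}\label{thm:exp}
Suppose the weights are uniformly positive definite and $h_p^*<\infty$, where $1\le p\le n$. Let SE be started at any time $k$. Then, for all $t\in\N$ and $i\in\cM(k+t)$,
\begin{align*}
\omega\alpha_1\|z_i(k+t)-z\|^2\le V(k+t)\le\Bigl(1-\frac1{\gamma_p}\Bigr)^{\lfloor t/h_p^*\rfloor}V(k),\qquad\gamma_p=\frac{(h_p^*)^2\Gamma_p}{\omega\chi_p^*}\cdot\frac{\beta}{\alpha_p}.
\end{align*}
\end{theorem}

Compared with \eqref{eq:old}, a power of $\beta/\alpha$ has been replaced by the first power of $\beta/\alpha_p$. Since $V(k)\le\sum_j\|q_j\|^2/\alpha_1$ at the start, the $p-1$ smallest eigenvalues enter the time to reach a given accuracy only logarithmically. The following theorem, our main result, shows that this dependence on $\alpha_p$ is exact:

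\begin{theorem}\label{thm:main}
Suppose the network is uniformly connected and the weights are uniformly positive definite. Let $p=\min\{p^*,n\}$. Then, for every spectrum $\mu$,
\begin{align*}
\frac1{8M^2}\cdot\frac{\mu_n}{\mu_p}\le T(\mu)\le\frac{2M(h_p^*)^3\Gamma_p}{\omega\chi_p^*}\cdot\frac{\mu_n}{\mu_p}.
\end{align*}
In particular, $T(\mu)=\Theta(\mu_n/\mu_p)$ with constants that depend only on $\cA$, and $\sup_\mu T(\mu)<\infty$ if and only if $p^*\ge n$.
\end{theorem}

For a periodic network, the slow run can be started at time $0$. If the membership is also fixed, the slowness persists asymptotically:

\begin{corollary}\label{cor:per}
In Theorem~\ref{thm:main}, suppose $p^*<n$ and the sequence $(\cM(k-1),\cJ(k),\cI(k),\cL(k))$ has period $t_0$. Then, the lower bound holds for runs started at time $0$. If, in addition, there are no membership changes and $\mu_n/\mu_p\ge8M^4t_0$, then some data with spectrum $\mu$ give
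\begin{align*}
\limsup_{k\to\infty}V(k)^{1/k}\ge\exp\bigl(-32M^4\ln(2M^2)\,\mu_p/\mu_n\bigr).
\end{align*}
\end{corollary}

Membership changes can raise the order, because they make the agents exchange their weights:

\begin{corollary}\label{cor:churn}
In Theorem~\ref{thm:main}, suppose a membership change occurs at every time. Then, $p^*=\infty$, so that $T(\mu)$ is bounded uniformly in $\mu$ and $n$.
\end{corollary}

\begin{example}
Let $\cF=\{1,2,3\}$ and alternate the groups $\{1,2\}$ and $\{2,3\}$. This is PE, so $T(\mu)=\Theta(\mu_n/\mu_1)$. Now let a fourth agent, which has no data, join at each meeting of $\{1,2\}$ and leave at each meeting of $\{2,3\}$. With $P_j=1$, the weights of agents $2$ and $3$ are at least $1$ at even times, and hence all weights are always at least $1/3$. The network is uniformly connected, so Corollary~\ref{cor:churn} gives $T(\mu)=\Theta(1)$. The price is that matrices are transmitted at every step, as in \cite{XiaoL05}.\hfill$\square$
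\end{example}

Finally, although ordinary connectivity is easy to test, the rate is hard to predict:

\begin{corollary}\label{cor:hard}
Let $n=2$ and $\mu=(1,\kappa)$. Consider uniformly connected networks without membership changes, given by a list of groups of at most three agents that is repeated cyclically. Deciding whether $\sup_{\kappa\ge1}T(\mu)<\infty$ is coNP-complete. Moreover, for each fixed $\delta\in(0,1)$, it is NP-hard to approximate $T(\mu)$ within a factor $\kappa^{1-\delta}$ when $\kappa$ is part of the input.
\end{corollary}

\begin{remark}
Suppose the membership is fixed and the groups are independent and identically distributed. If each partition into at most $p+1$ classes is crossed with probability at least $\theta$, where $p\le n$, then $\mathrm{E}[V(k+1)]\le(1-\theta\alpha_p/(\beta\Gamma_p))\,\mathrm{E}[V(k)]$. This follows from Lemma~\ref{lem:proj} with $t=1$ and \eqref{eq:Flow} below, because the partition in \eqref{eq:Flow} depends only on the state at time $k$.
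\end{remark}

\begin{remark}
The exponent in $\Gamma_p$ is large and has not been optimized, so our upper bounds identify the dependence on the spectrum rather than give useful numerical values. With membership changes, $\chi_p^*$ may also be small. The lower bounds concern SE on worst-case data, and not other algorithms or typical data.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have shown that, for uniformly connected networks with uniformly positive definite weights, the effective condition number of SE is $\mu_n/\mu_{\min\{p^*,n\}}$, where $p^*$ is the order of connectivity. Ordinary connectivity is the first level of this hierarchy. Up to level $n$, each further level removes exactly one small eigenvalue from the worst-case halving time. The best exponent in Lemma~\ref{lem:part} remains open.

\appendix

We write $G(x)=x^TGx$ and identify a symmetric matrix with its quadratic form. The following elementary lemma is used twice:

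\begin{lemma}\label{lem:own}
Suppose each element of a finite set $Y$ owns at least one of $d$ colors, and each color has an owner. Then, $Y$ has a partition into at most $d$ classes such that the elements of any transversal together own all the colors.
\end{lemma}

\begin{proof}
For each color, choose one owner as its witness. Let $Y_2$ be the set of elements that witness two or more colors, and let $C$ be the set of colors whose witness is not in $Y_2$. Label each element outside $Y_2$ with a color it owns, giving each witness the color it witnesses. Take as classes the singletons of $Y_2$, the elements labeled $b$ for each $b\in C$, and the set of remaining elements if it is nonempty. Every transversal owns all the colors. If $Y_2=\emptyset$, there are exactly $d$ classes. Otherwise, there are at most $|Y_2|+(d-2|Y_2|)+1\le d$.
\end{proof}

\section*{Proof of Proposition~\ref{pro:basic}}

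(a) To each block $C$ at time $\ell$, associate $R(C)=\{j\in\cM(k):c_{ij}(k,\ell)>0\text{ for some }i\in C\}$. We claim that these sets are the connected components, one per block, of the hypergraph on $\cM(k)$ with edges $\{j:s_j(k,r)>0\}$, $k<r\le\ell$. This is clear for $\ell=k$. The edge added at time $\ell$ meets the set $R(C)$ of a block $C$ at time $\ell-1$ exactly when $C$ meets $\cI(\ell)\cup\cL(\ell)$. These are the blocks that merge, and shares move only within the merged block, so the claim follows by induction. Hence, one block remains exactly when every partition into two classes has been crossed. Since every interaction crosses the one-class partition, (a) follows.

(b) By \eqref{eq:share}, for all $k\le\ell$ and $i\in\cM(\ell)$,
\begin{align}
Q_i(\ell)\succeq\omega Q_j(k)\quad\text{for some }j\in\cM(k).\label{eq:omega}
\end{align}
Taking $k=0$ shows that $\omega>0$ is sufficient. Conversely, \eqref{eq:inv} and \eqref{eq:share} give $Q_i(\ell)\preceq\beta\max_jc_{ij}(k,\ell)I$. Thus, if $Q_i(\ell)\succ\alpha I$ throughout, then $\omega\ge\alpha/\beta$.

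(c) Let $k\le k'$ with $h_p(k')<\infty$, and let $\cX$ be a partition of $\cM(k)$ into at most $p+1$ classes. Let $i\in\cM(k')$ own the class $X$ if $c_{ij}(k,k')>0$ for some $j\in X$. Lemma~\ref{lem:own} gives a partition of $\cM(k')$ into at most $p+1$ classes, which is crossed at some time $\ell$ with $k'<\ell\le k'+h_p(k')$. Since $s_j(k,\ell)=\sum_is_i(k',\ell)c_{ij}(k,k')$, the same interaction crosses $\cX$.

\section*{Proof of Lemma~\ref{lem:proj}}

We first represent SE on the window as a product of orthogonal projections. Consider a particle that starts at a member $\nu_k\in\cM(k)$. If a membership change occurs at time $\ell$ and $\nu_{\ell-1}\in\cI(\ell)\cup\cL(\ell)$, it moves to a uniformly random $\nu_\ell\in\cJ(\ell)\cup\cI(\ell)$. Otherwise, it stays. Its probability of being at $i$ at time $\ell$, given $\nu_k=j$, is $c_{ij}(k,\ell)$.

Let $\Omega$ be the set of paths $\nu=(\nu_k,\dots,\nu_{k+t})$ that have positive probability $\Pr(\nu)$ given their starting point, and let $W_\nu=\Pr(\nu)Q_{\nu_k}(k)$. By \eqref{eq:share}, $\sum_{\nu:\nu_\ell=i}W_\nu=Q_i(\ell)$. Equip $(\R^n)^\Omega$ with the inner product $\sum_\nu x_\nu^TW_\nu y_\nu$, and define $x^\ell$ by $x_\nu^\ell=z_{\nu_\ell}(\ell)-z$. Then, $\|x^\ell\|^2=V(\ell)$.

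Let $\Pi_\ell$ be the orthogonal projection onto the functions that are constant on $\Omega_\ell=\{\nu:\nu_{\ell-1}\in\cI(\ell)\cup\cL(\ell)\}$. It replaces the values on $\Omega_\ell$ with their $W$-weighted mean and leaves the others unchanged. Hence,
\begin{align*}
x^\ell=\Pi_\ell x^{\ell-1},\qquad V(\ell-1)-V(\ell)=\|x^\ell-x^{\ell-1}\|^2,\qquad\|(I-\Pi_\ell)x^k\|^2=F(k,\ell).
\end{align*}
Since $x^\ell$ is in the range of $\Pi_\ell$, the Cauchy--Schwarz inequality gives
\begin{align*}
F(k,\ell)\le\|x^\ell-x^k\|^2\le t\,(V(k)-V(k+t)).
\end{align*}
Summing over $\ell$ proves the first inequality.

The second is the projection inequality known as Gao's union bound \cite{Gao15}, for which we include a proof. Let $e^\ell=x^\ell-x^k$. Then, $e^\ell=\Pi_\ell e^{\ell-1}-(I-\Pi_\ell)x^k$, and the two terms are orthogonal. Thus,
\begin{align*}
\|e^\ell\|^2=\|e^{\ell-1}\|^2-\|(I-\Pi_\ell)e^{\ell-1}\|^2+F(k,\ell).
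\end{align*}
As $e^k=0$, summing gives $\sum_\ell\|(I-\Pi_\ell)e^{\ell-1}\|^2\le\sum_\ell F(k,\ell)$. It remains to sum the inequalities
\begin{align*}
V(\ell-1)-V(\ell)=\|(I-\Pi_\ell)(e^{\ell-1}+x^k)\|^2\le2\|(I-\Pi_\ell)e^{\ell-1}\|^2+2F(k,\ell).
\end{align*}

\section*{Proof of Lemma~\ref{lem:part}}

We treat vectors in dimension $d$, then matrices in dimension $d$, and finally matrices in any dimension. Call a vector in $\R^d$ {\em dominated} if one of its entries exceeds, in modulus, $2d$ times each of the others. Let $\operatorname{cond}(A)=\|A\|_\infty\|A^{-1}\|_\infty$.

\begin{lemma}\label{lem:axes}
Let $d\ge2$, and let $v_1,\dots,v_N\in\R^d$ be nonzero vectors that include the standard basis. Then, there is an invertible $A$ with $\operatorname{cond}(A)\le N^{4d^3\ln(6d)}$ such that every $Av_i$ is dominated and every coordinate axis contains some $Av_i$.
\end{lemma}

\begin{proof}
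Let $K=6d$ and $D=\operatorname{diag}(K,K^2,\dots,K^d)$. Call an invertible $A$ {\em admissible} if every axis contains some $Av_i$. Starting from $A=I$, we modify an admissible $A$ in rounds.

At the start of a round, color each $i$ with the position of an entry of $Av_i$ of largest modulus, breaking ties arbitrarily. All colors occur. Permute the rows of $A$ so that the sizes of the color classes satisfy $1\le a_1\le\dots\le a_d$. Let
\begin{align*}
m_j=a_1+\dots+a_j,\qquad\Phi=m_1m_2\cdots m_{d-1}\in[1,N^{d-1}].
\end{align*}
If every $DAv_i$ is dominated, stop and output $DA$.

Otherwise, let $s=DAv_{i_0}$ be undominated, and let $c<l$ be the positions of two of its entries of largest modulus. Then,
\begin{align}
s_c\ne0,\qquad|s_j|\le2d|s_c|\ \text{ for all }j,\qquad|s_l|\ge|s_c|/(2d).\label{eq:pivot}
\end{align}
Define $E$ by $(Ey)_c=y_c$ and $(Ey)_j=y_j-(s_j/s_c)y_c$ for $j\ne c$. This map fixes every axis other than axis $c$, and it sends $s$ to axis $c$. Therefore, the two candidates $A'=D^2A$ and $A''=DEDA$ are admissible.

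{\em Claim 1: Under either candidate, no color decreases.} Let $i$ have color $b$ under $A$, and let $y=DAv_i$. Then, $y_b\ne0$ and $|y_j|\le|y_b|/K$ for $j<b$. Let $y'=y$ for the first candidate and $y'=Ey$ for the second, so that the new vector is $Dy'$. It suffices to find $b'\ge b$ such that $|y_j'|<K|y_{b'}'|$ for all $j<b$. For $y'=y$, take $b'=b$. For $y'=Ey$, we use \eqref{eq:pivot} in two cases:
\begin{itemize}
\item If $c<b$, then $|y_b'|\ge(1-2d/K)|y_b|=\frac23|y_b|$, while $|y_j'|\le(1+2d)|y_b|/K\le\frac23|y_b|$ for $j<b$. Take $b'=b$.
\item If $c\ge b$, let $\eta=\max\{|y_b'|,|y_c'|\}$. Then, $|y_c|\le\eta$ and $0<|y_b|\le(1+2d)\eta$. For $j<b$, this gives $|y_j'|\le(1+2d)\eta/K+2d\eta<K\eta$. Take $b'\in\{b,c\}$ attaining $\eta$.
\end{itemize}

{\em Claim 2: For no $i$ do both $A'v_i$ and $A''v_i$ have a largest entry in position $c$.} Otherwise, $y=DAv_i$ satisfies $y_c\ne0$, $|y_l|\le|y_c|/K$, and $|y_l-(s_l/s_c)y_c|\le|y_c|/K$. Hence, $|s_l/s_c|\le2/K<1/(2d)$, contradicting \eqref{eq:pivot}.

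By Claim~2, for one of the candidates at most $a_c/2$ indices of color $c$ can keep their color. Replace $A$ with that candidate. By Claim~1, at most $m_j$ indices now have a color in $\{1,\dots,j\}$, for each $j$. For $j=c$, their number is at most $m_c-a_c/2\le(1-1/(2d))m_c$, because $a_c\ge m_c/d$. Sorting the classes again can only decrease these partial sums. Since $c\le d-1$, the round multiplies $\Phi$ by at most $1-1/(2d)$.

It follows that there are at most $2d(d-1)\ln N$ replacements. Including the final round, there are at most $2d^2\ln N$ rounds. We have $\operatorname{cond}(D)=K^{d-1}$ and $\operatorname{cond}(E)\le(1+2d)^2\le K^2$, so each round multiplies $\operatorname{cond}(A)$ by at most $K^{2d}$. The output therefore has condition number at most $K^{4d^3\ln N}=N^{4d^3\ln(6d)}$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $N>d\ge2$, and let $B_1,\dots,B_N$ be positive semidefinite $d\times d$ matrices with largest eigenvalue $1$. Then, $\{1,\dots,N\}$ has a partition into at most $d$ classes such that, for every transversal $S$ and every $\xi\in\R^d$,
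\begin{align*}
\max_{i\in S}B_i(\xi)\ge\epsilon\max_{1\le i\le N}B_i(\xi),\qquad\epsilon=\frac{N^{-16d^3\ln(6d)}}{4d^4}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\cE_i=\{B_i^{1/2}y:\|y\|\le1\}$ and $\cE=\bigcup_i\cE_i$. Then, $B_i(\xi)=\max_{v\in\cE_i}(\xi^Tv)^2$. Each $\cE_i$ lies in the unit ball and contains a unit vector $v_i$. Let $d'\le d$ be the dimension of the span of $\cE$. If $d'=1$, all the $B_i$'s are equal and one class suffices.

Otherwise, following Auerbach, choose $b_1,\dots,b_{d'}\in\cE$ that span a parallelepiped of maximal volume. Let $\hat v$ be the coordinate vector of $v$ in this basis. By Cramer's rule, $\|\hat v\|_\infty\le1$ for all $v\in\cE$. Also, $\|\hat v_i\|_\infty\ge1/d$, since $\|v_i\|=1$ and $\|b_j\|\le1$. Apply Lemma~\ref{lem:axes} to the $N+d'\le N^2$ vectors $\hat v_i$ and $\hat b_j$. We obtain a matrix $A$ with $\operatorname{cond}(A)\le N^{8d^3\ln(6d)}$.

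Color each of the vectors $u\in\{v_1,\dots,v_N,b_1,\dots,b_{d'}\}$ by the dominant position of $A\hat u$. Let $i$ own the colors of those vectors $u$ that lie in $\cE_i$. Every $i$ owns a color and all $d'$ colors are owned, so Lemma~\ref{lem:own} provides a partition.

Fix a transversal $S$ and a vector $\xi$. Choose $\zeta$ such that $\xi^Tv=\zeta^TA\hat v$ on the span of $\cE$, and let $j$ maximize $|\zeta_j|$. Some $\cE_i$ with $i\in S$ contains a vector $u$ of color $j$. By dominance,
\begin{align*}
|\xi^Tu|\ge\frac12\|\zeta\|_\infty\|A\hat u\|_\infty\ge\frac{\|\zeta\|_\infty}{2d\|A^{-1}\|_\infty}.
\end{align*}
On the other hand, $|\xi^Tv|\le d\|\zeta\|_\infty\|A\|_\infty$ for every $v\in\cE$. Squaring and comparing the two bounds proves the lemma.
\end{proof}

We now prove Lemma~\ref{lem:part}. Note that $\tau\le1$ and $G_i\preceq I$. If $N\le d$, use the partition into singletons, so assume that $N>d$. Let $U_i$ be the span of orthonormal eigenvectors for the $p$ smallest eigenvalues of $G_i$. For each nonempty set $S$ of at most $d$ indices, fix a unit eigenvector $u_S$ for the smallest eigenvalue of $\sum_{i\in S}G_i$. There are at most $R=N^{d+1}$ subspaces $U_i+\R u_S$, each of dimension at most $d$.

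We first find a linear map $Z:\R^m\to\R^d$ such that
\begin{align}
\sigma\|y\|\le\|Zy\|\le\|y\|\quad\text{on each of these subspaces},\qquad\sigma=d^{-5/2}(3R)^{-3/2}.\label{eq:Z}
\end{align}
Take a $d\times m$ matrix with independent standard Gaussian entries, and enlarge each subspace to dimension $d$. In an orthonormal basis of such a subspace, the restriction is a $d\times d$ standard Gaussian matrix. By Markov's inequality, its Frobenius norm exceeds $d\sqrt{3R}$ with probability at most $1/(3R)$. The distance of each column from the span of the others is the modulus of a standard Gaussian variable. Hence, some such distance is below $1/(3dR)$ with probability at most $1/(3R)$, and otherwise the smallest singular value is at least $1/(3d^{3/2}R)$. With probability at least $1/3$, neither bad event occurs on any of the subspaces. Dividing such a matrix by $d\sqrt{3R}$ gives \eqref{eq:Z}.

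Next, define positive semidefinite quadratic forms on $\R^d$ by
\begin{align*}
B_i(\xi)=\min_{y\in U_i}\bigl[G_i(y)+\|\xi-Zy\|^2\bigr].
\end{align*}
We have $B_i(\xi)\le\|\xi\|^2$, with equality when $\xi$ is orthogonal to $ZU_i$. Since $\dim ZU_i<d$, the largest eigenvalue of $B_i$ is $1$. We claim that, for every $i$ and every $u=u_S$,
\begin{align}
\tau B_i(Zu)\le G_i(u)\le2\sigma^{-2}B_i(Zu).\label{eq:comp}
\end{align}
For the first inequality, write $u=y+w$ with $y\in U_i$ and $w\perp U_i$. Then, $G_i(u)\ge G_i(y)+\tau\|w\|^2$, whereas \eqref{eq:Z} gives $B_i(Zu)\le G_i(y)+\|w\|^2$. For the second, every $y\in U_i$ satisfies
\begin{align*}
G_i(u)\le2G_i(y)+2\|u-y\|^2\le2\sigma^{-2}\bigl[G_i(y)+\|Zu-Zy\|^2\bigr].
\end{align*}

Take the partition that Lemma~\ref{lem:low} gives for the $B_i$'s, and let $S$ be a transversal. By \eqref{eq:comp} and $\sum_iG_i(u_S)=1$,
\begin{align*}
\lambda_1\Bigl(\sum_{i\in S}G_i\Bigr)=\sum_{i\in S}G_i(u_S)\ge\tau\max_{i\in S}B_i(Zu_S)\ge\tau\epsilon\max_{1\le i\le N}B_i(Zu_S)\ge\frac{\tau\epsilon\sigma^2}{2N}.
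\end{align*}
Finally, since $N>d\ge2$,
\begin{align*}
\frac{2N}{\epsilon\sigma^2}=216\,d^9N^{3d+4+16d^3\ln(6d)}\le N^{3d+18+16d^3\ln(6d)}\le N^{18d^3\ln(6d)}.
\end{align*}

\section*{Proof of Theorem~\ref{thm:window}}

(a) We may assume that $V(k)>0$. Let $\tau=\min_j\lambda_p(Q_j(k))/\beta$. For $j\in\cM(k)$, define a quadratic form on $\R^n\times\R$ by
\begin{align*}
G_j(x,\theta)=\|x-\theta(z_j(k)-z)\|_{Q_j(k)}^2.
\end{align*}
By \eqref{eq:inv}, the sum of these forms is $G(x,\theta)=\|x\|_P^2+\theta^2V(k)$, where $P=\sum_jP_j$. It is positive definite, and we use coordinates in which it is the identity.

Consider the pairs $(x,0)$ with $x$ in the span of eigenvectors for $\lambda_p(Q_j(k)),\dots,\lambda_n(Q_j(k))$. They form a subspace of codimension $p$ on which $G_j\ge\tau G$. Hence, $\lambda_{p+1}(G_j)\ge\tau$ in the new coordinates. If $|\cM(k)|>p+1$, let $\cX$ be the partition given by Lemma~\ref{lem:part}. Otherwise, let $\cX$ be the partition into singletons. In both cases, every transversal $S$ satisfies $\sum_{j\in S}G_j\succeq(\tau M/\Gamma_p)G$.

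Given $\ell>k$, choose from each class $X$ a member $j$ with $s_j(k,\ell)\ge s_X(k,\ell)/M$. Applying the last inequality to this transversal, and using $G(x,1)\ge V(k)$, we get
\begin{align}
F(k,\ell)=\min_x\sum_js_j(k,\ell)G_j(x,1)\ge\frac{\tau}{\Gamma_p}V(k)\min_{X\in\cX}s_X(k,\ell).\label{eq:Flow}
\end{align}
Now sum over $\ell$ and apply Lemma~\ref{lem:proj}.

(b) Splitting a class cannot increase $\min_Xs_X(k,\ell)$. Thus, $\chi_p(k,t)$ is attained by a partition $X_0,\dots,X_r$ with $1\le r\le p$. Write $\R^n=\R^r\oplus\R^{n-r}$. Let $a_0,\dots,a_r\in\R^r$ be the unit vertices of a regular simplex, so that $\sum_ba_b=0$ and $a_b^Ta_{b'}=-1/r$ for $b\ne b'$. For $j\in X_b$, choose $P_j$ to have
\begin{itemize}
\item the eigenvalue $\mu_n$ along $a_b$;
\item the eigenvalues $\mu_1,\dots,\mu_{r-1}$ on the orthogonal complement of $a_b$ in $\R^r$; and
\item the eigenvalues $\mu_r,\dots,\mu_{n-1}$ on $\R^{n-r}$.
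\end{itemize}
Let $q_j=\mu_na_b$, so that $z_j(k)=a_b$. The $r+1$ numbers $a_b^Tz-1$ sum to $-(r+1)$. Hence,
\begin{align*}
V(k)\ge\mu_n\sum_{b=0}^r(a_b^Tz-1)^2\ge(r+1)\mu_n.
\end{align*}

Given $\ell$, let $b^*$ minimize $s_{X_b}(k,\ell)$, and use $x=-ra_{b^*}$ in the definition of $F(k,\ell)$. For $b=b^*$, we have $x-a_b=-(r+1)a_b$. For $b\ne b^*$, the vector $x-a_b\in\R^r$ is orthogonal to $a_b$ and has squared length $r^2-1$. Since $\sum_js_j(k,\ell)\le M$,
\begin{align*}
F(k,\ell)\le(r+1)^2\mu_n\min_bs_{X_b}(k,\ell)+M(r^2-1)\mu_{r-1}.
\end{align*}
Dividing by $V(k)$, summing over $\ell$, and applying Lemma~\ref{lem:proj} proves (b).

\section*{Proof of Theorem~\ref{thm:exp}}

By Proposition~\ref{pro:basic}(b), $\omega>0$. By \eqref{eq:omega}, $\lambda_r(Q_i(\ell))\ge\omega\alpha_r$ for all $r$, all $\ell\ge k$, and all $i\in\cM(\ell)$. The case $r=1$ gives the first inequality. The case $r=p$ and Theorem~\ref{thm:window}(a) give $V(\ell+h_p^*)\le(1-1/\gamma_p)V(\ell)$ for all $\ell\ge k$. Iterating this bound and using the monotonicity of $V$ gives the second inequality.

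\section*{Proof of Theorem~\ref{thm:main}}

For data with spectrum $\mu$, we have $\alpha_p=\mu_p$ and $\beta\le M\mu_n$. By Theorem~\ref{thm:exp}, $V$ is halved within $h_p^*\lceil\gamma_p\rceil\le2h_p^*\gamma_p$ steps. This proves the upper bound. Its coefficient takes only finitely many values as $n$ varies, because $h_p^*$, $\chi_p^*$, and $\Gamma_p$ are constant for $p\ge M-1$.

If $p=n$, the lower bound follows from $T(\mu)\ge1$. Otherwise, $p=p^*\le M-2$, $p+1\le n$, and $h_{p+1}^*=\infty$. Thus, for each $t\in\PP$ there is a $k$ with $\chi_{p+1}(k,t)=0$, which forces $|\cM(k)|\ge2$. Theorem~\ref{thm:window}(b), applied with $p+1$ in place of $p$, gives data with spectrum $\mu$ for which $V(k)>0$ and
\begin{align}
V(k)-V(k+t)\le4M^2t\,\frac{\mu_p}{\mu_n}V(k).\label{eq:slow}
\end{align}
Halving therefore requires $t\ge\mu_n/(8M^2\mu_p)$.

\section*{Proof of Corollary~\ref{cor:per}}

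The function $h_{p+1}$ has period $t_0$, so Proposition~\ref{pro:basic}(c) gives $h_{p+1}^*\le t_0+h_{p+1}(0)$. Hence, $h_{p+1}(0)=\infty$, and we may take $k=0$ in \eqref{eq:slow}.

Now suppose there are no membership changes. Let $m=\lfloor\mu_n/(8M^4t_0\mu_p)\rfloor\ge1$, and take the data in \eqref{eq:slow} for $k=0$ and $t=M^2mt_0$. Then, $V(t)\ge V(0)/2>0$. Keep the matrices $P_j$, which leave $\R^r$ invariant, where $r<M$. The tuples $(e_j)_{j\in\cF}$ with $e_j\in\R^r$ and $\sum_jP_je_j=0$ form a space of dimension $D\le M^2$, normed by $(\sum_j\|e_j\|_{P_j}^2)^{1/2}$. This space contains the initial error of the above run, and each of its elements is the initial error for the data $q_j=P_je_j$.

On this space, $mt_0$ steps of SE act as a linear contraction $B$ with $\|B^{M^2}\|\ge2^{-1/2}$. Let $\rho$ be the spectral radius of $B$. By the Cayley--Hamilton theorem,
\begin{align*}
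2^{-1/2}\le\|B^D\|\le\sum_{j=1}^D\binom Dj\rho^j\le e^{M^2\rho}-1.
\end{align*}
Thus, $\rho\ge1/(2M^2)$. Some initial error has $\limsup_kV(k)^{1/k}\ge\rho^{2/(mt_0)}$. The claim follows from $mt_0\ge\mu_n/(16M^4\mu_p)$.

\section*{Proof of Corollary~\ref{cor:churn}}

Fix $k\in\N$ and $j\in\cM(k)$. Start SE at time $k$ in dimension one, with $P_i=1$ for all $i$, $q_j=1$, and $q_i=0$ for $i\ne j$. Then, $z\ge1/M$, $V(k)\le1$, and $\beta/\alpha_1\le M$. Since a membership change occurs at every time, the products $Q_iz_i$ obey the same update rule as the $Q_i$'s. Hence, $Q_i(\ell)z_i(\ell)=c_{ij}(k,\ell)$.

By Theorem~\ref{thm:exp} with $p=1$, there is a $t_1$, independent of $k$ and $j$, such that $z_i(k+t_1)>0$ for all $i\in\cM(k+t_1)$. All the shares $c_{ij}(k,k+t_1)$ are then positive, so the next interaction crosses every partition of $\cM(k)$. Therefore, $h_p^*\le t_1+1$ for every $p$.

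\section*{Proof of Corollary~\ref{cor:hard}}

By Theorem~\ref{thm:main}, $\sup_\kappa T(\mu)=\infty$ if and only if some partition into three classes is crossed by no listed group. Such a partition is a certificate, so the problem is in coNP.

Zhuk \cite[Theorem~3]{Zhuk21} proved that the following problem is NP-complete: given a list of triples from $\{1,\dots,M\}$, decide whether there is a coloring that uses each of three colors and gives no listed triple three different colors. Given an instance, let $\cF=\{1,\dots,M\}$ and append to the list the pairs $\{i,i+1\}$ for $1\le i<M$. The resulting network is uniformly connected, and the pairs cross no partition into three classes. Thus, the coloring exists if and only if $p^*=1$, which proves coNP-hardness.

Let $t_0$ be the length of the list. If $p^*\ge2$, then $h_2^*\le t_0$, $\chi_2^*\ge1$, and $\omega=1$, so $T(\mu)\le2Mt_0^3\Gamma_2$. If $p^*=1$, then $T(\mu)\ge\kappa/(8M^2)$. Since $\Gamma_2$ is polynomially bounded in $M$, we can choose a polynomially bounded integer $\kappa$ with $\kappa^\delta>16M^3t_0^3\Gamma_2$. Any estimate between $T(\mu)$ and $\kappa^{1-\delta}T(\mu)$ then distinguishes the two cases.

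\end{document}
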